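# Concavity, Gross Substitutes, and Altruistic Perversity in $n$-Strategy Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who act for the common good can leave a population worse off than if everyone were selfish. Hill, Brown, and Paarporn showed that in $2\times2$ population games this *altruistic perversity* requires convex social welfare. This paper treats any finite number of strategies, continuously differentiable payoffs, and finitely many levels of altruism. We prove that a game and all of its shifts (obtained by adding fixed private benefits and linear externalities) are free of perversity if and only if welfare is concave and the strategies are gross substitutes. For matrix games, one matrix inversion decides the condition. It holds exactly when the payoff matrix is a shift of the mean hitting time matrix of an irreducible Markov chain with uniform stationary distribution. Concavity alone is insufficient already with three strategies. For stable games with positive concave welfare, we determine the exact worst-case loss for every population that is not entirely selfish. We also show that deciding perversity for a single matrix game is NP-hard.

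## I. INTRODUCTION

When many individuals share a system, each one's choice changes what the others receive, and selfish choices can produce inefficient equilibria [2]. A natural remedy is *altruism*, in which agents give some weight to social welfare. If everyone gives it the same weight, the remedy is known to work in a range of settings [3], [4].

Mixed populations behave differently. Selfish agents react to what the altruists do, and their reaction can cost more than the altruists contribute. The *perversity index* [5] measures this effect by comparing equilibrium welfare with that of an all-selfish population.

Most known results concern congestion games. Perversity is impossible on parallel networks [5], and on serially linearly independent networks with affine costs and two types of agents [6]. Hill and Brown give conditions that exclude it on series-parallel networks with one selfish and one altruistic type [7], and Brown bounds the harm when it occurs [8]. Yi and Wei recently gave separate sufficient conditions for improvement and for deterioration on a fixed network [9].

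Outside routing, the closest work is that of Hill, Brown, and Paarporn [1]. They prove that a $2\times2$ matrix game played by selfish and fully altruistic agents can be perverse only if its welfare is convex. They leave open the case of $n$ strategies and $m$ levels of altruism. This paper treats that case and also allows nonlinear payoffs.

Our main result (Theorem 3.1) is an equivalence. The criterion of [1] is unaffected by adding fixed private benefits or linear externalities, operations that we call *shifts*. We show that no shift of a game is perverse exactly when welfare is concave and the strategies are gross substitutes. Theorem 3.2 lists all matrix games with this property, and its case $n=2$ contains the theorem of [1]. Theorem 3.4 gives the exact worst-case perversity index of stable games with positive concave welfare. A case study shows that adding a third strategy to a Prisoner's Dilemma can make an arbitrarily small group of altruists harmful, although welfare stays strictly concave.

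## II. MODEL

### A. Population Games with Heterogeneous Altruism

A unit mass of agents chooses from $\mathcal S=\{1,\dots,n\}$, where $n\ge2$. Let $\Delta$ be the probability simplex in $\mathbb R^n$, with vertices $e_i$, and let $Z=\{z:\mathbf 1^\top z=0\}$. For $U\subseteq\mathcal S$, write $z(U)=\sum_{i\in U}z_i$. Vector inequalities are entrywise.

At *utilization level* $u\in\Delta$, strategy $i$ pays $f_i(u)$. Throughout, $f$ is continuously differentiable on a neighborhood of $\Delta$. In a *matrix game*, $f(u)=Au$. *Social welfare* is
$$W(u)=u^\top f(u).$$

A *population* $\pi$ consists of $m\ge1$ types, with altruism levels $0\le\alpha_1<\dots<\alpha_m\le1$ and masses $p_\tau>0$ that sum to one. Type $\tau$ evaluates strategies by
$$f^\tau(u)=(1-\alpha_\tau)f(u)+\alpha_\tau\nabla W(u).$$
Only differences between entries matter, so we freely discard multiples of $\mathbf 1$. A population is *binary* if it consists of a selfish type ($\alpha=0$) and a fully altruistic type ($\alpha=1$) of mass $p_{\rm a}\in(0,1)$.

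**Definition 1.** A *Nash equilibrium* of $G=(f,\pi)$ consists of vectors $x^\tau\in p_\tau\Delta$, with utilization $u=\sum_\tau x^\tau$, such that $x^\tau_i>0$ implies $f_i^\tau(u)\ge f_j^\tau(u)$ for all $j$.

Equilibria exist by a standard fixed-point argument [10]. Let $\mathcal U(G)$ be the set of their utilization levels. For $b\in\mathbb R^n$, let $E(b)$ be the set of all-selfish equilibria for the payoffs $f+b$.

### B. Performance Metric: Perversity Index

Following [1], set
$$\mathrm{PI}(G)=\frac{\min_{u\in\mathcal U(G)}W(u)}{\max_{v\in E(0)}W(v)}.$$
We call $G$ *perverse* if the numerator is smaller than the denominator. When welfare is positive, this means $\mathrm{PI}(G)<1$.

**Definition 2.** A *shift* of $f$ is a payoff function
$$f^{b,c}(u)=f(u)+b+(c^\top u)\mathbf 1,\qquad b,c\in\mathbb R^n.$$
We call $f$ *perversity-free* if no shift of $f$ is perverse for any population.

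Here $b_i$ is a private benefit of strategy $i$, and $c_i$ is a benefit that its users confer on everyone. The shifted welfare on $\Delta$ is $W^{b,c}(u)=W(u)+(b+c)^\top u$. Adding a constant to all payoffs changes neither equilibria nor welfare comparisons, so allowing only shifts with positive payoffs would give the same definition.

The shifts of a matrix $A$ have entries $A_{ij}+b_i+c_j$. For $A=\begin{bmatrix}R&S\\T&P\end{bmatrix}$, they are exactly the matrices with the same value of $\delta=R+P-S-T$. The theorem of [1] says that $\delta<0$ excludes perversity, so it too is a statement about whole classes of shifts.

## III. CLASSIFYING PERVERSITY-FREE POPULATION GAMES

With two strategies, making one more attractive can only draw agents from the other. With three, it can also draw agents toward a strategy whose payoff was left alone. The following classical notion from demand theory [11] rules this out.

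**Definition 3.** The payoff function $f$ has *gross substitutes* if, whenever $b\le b'$, $v\in E(b)$ and $v'\in E(b')$,
$$b_k=b'_k\ \Longrightarrow\ v'_k\le v_k .$$

In words, subsidizing other strategies never increases the selfish use of strategy $k$.

**Theorem 3.1.** *For a continuously differentiable payoff function $f$ with $n\ge2$ strategies, the following are equivalent.*

- (a) *$f$ is perversity-free.*
- (b) *No shift of $f$ is perverse for any binary population.*
- (c) *$W$ is concave on $\Delta$ and $f$ has gross substitutes.*

The proof is in Section V. The theorem identifies two sources of perversity. Without concavity, altruists can settle at a poor stationary point of welfare, which is the mechanism found in [1]. Without gross substitutes, they can push selfish agents toward a socially costly strategy.

For matrix games, condition (c) can be made explicit. Call an $n\times n$ matrix $J$ *regular* if
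$$\begin{bmatrix}-J&\mathbf 1\\ \mathbf 1^\top&0\end{bmatrix}\tag{1}$$
is invertible. Equivalently, no nonzero $z\in Z$ has $Jz\in\mathbb R\mathbf 1$. In that case, let $L=L(J)$ be the upper-left $n\times n$ block of the inverse. Multiplying (1) by its inverse in both orders gives
$$L\mathbf 1=0,\quad \mathbf 1^\top L=0,\quad LJz=-z\ \ (z\in Z),\quad JL\beta+\beta\in\mathbb R\mathbf 1\ \ (\beta\in\mathbb R^n).\tag{2}$$

**Definition 4.** The matrix $J$ *passes the Laplacian test* if it is regular and no off-diagonal entry of $L(J)$ is positive.

**Theorem 3.2.** *Let $f(u)=Au$, and fix any population $\pi$ with $\alpha_1=0$ and $m\ge2$. The following are equivalent.*

- (a) *$f$ is perversity-free.*
- (b) *No shift of $f$ is perverse for $\pi$.*
- (c) *$A$ passes the Laplacian test.*
- (d) *$A_{ij}=H_{ij}+b_i+c_j$ for some $b,c$, where $H_{ij}$ is the mean time to reach $j$ from $i$ (with $H_{jj}=0$) in an irreducible continuous-time Markov chain on $\mathcal S$ with uniform stationary distribution.*

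For $n=2$, regularity means $\delta\neq0$, and both off-diagonal entries of $L(A)$ equal $1/\delta$. The test therefore reads $\delta<0$. This recovers the theorem of [1] and adds a converse. For nonlinear payoffs, the same test applies to the Jacobian $Df$.

**Proposition 3.3.** *Suppose $Df(u)$ is regular for every $u\in\Delta$. Then $f$ has gross substitutes if and only if $Df(u)$ passes the Laplacian test for every $u\in\Delta$.*

We next ask how much welfare can be lost without gross substitutes. A game is *stable* [12] if $(u-v)^\top(f(u)-f(v))\le0$ for all $u,v\in\Delta$. For matrix games, this is equivalent to concavity of $W$. For a population with $\alpha_m>0$, put
$$\theta_\tau=\frac{\alpha_\tau}{1-\alpha_\tau}\in[0,\infty],\qquad Q_\tau=p_1+\dots+p_\tau,\qquad \Gamma(\pi)=\max_{\tau<m}\,Q_\tau\Big(1-\frac{\theta_\tau}{\theta_m}\Big).$$
Here $1/\infty=0$, and $\Gamma(\pi)=0$ if $m=1$.

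**Theorem 3.4.** *Let $\pi$ be a population with $\alpha_m>0$. If $f$ is stable and $W$ is concave and positive on $\Delta$, then*
$$\mathrm{PI}(f,\pi)\ge1-\Gamma(\pi).$$
*For every such $\pi$, the right-hand side is the infimum of $\mathrm{PI}$ over $3\times3$ matrix games with strictly concave, positive welfare. For binary populations it equals $p_{\rm a}$, and the matrices can be taken to have positive entries.*

For a binary population in a matrix game with positive welfare, strict concavity thus guarantees an index of $1$ with two strategies, but only $p_{\rm a}$ with three. A homogeneous population has $\Gamma=0$, in line with [4].

Theorems 3.1 and 3.2 concern classes of shifts, and a particular game may fail their conditions without being perverse. Unless P = NP, no polynomial-time criterion exists for particular games.

**Proposition 3.5.** *Deciding whether $\mathrm{PI}(G)<1$ is NP-hard, even for rational matrix games with positive entries, strictly concave welfare, and the binary population with $p_{\rm a}=1/2$.*

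The last three results are proved in the Appendix.

## IV. CASE STUDIES: THREE STRATEGIES AND NESTED CONGESTION

For a $3\times3$ matrix $A$, define
$$d_{ij}=A_{ij}+A_{ji}-A_{ii}-A_{jj},\qquad \rho=A_{12}+A_{23}+A_{31}-A_{21}-A_{32}-A_{13}.$$
The number $d_{ij}$ is $-\delta$ for the game restricted to $\{i,j\}$, and $\rho$ measures the rock-paper-scissors component of $A$.

**Proposition 4.1.** *A $3\times3$ matrix game is perversity-free if and only if, for every ordering $i,j,k$ of the strategies,*
$$d_{ij}>0\qquad\text{and}\qquad d_{ij}+|\rho|\le d_{ik}+d_{kj}.$$

The first condition is that of [1] for each pair of strategies. The second is a triangle inequality, and it has no two-strategy counterpart. To see it fail, consider
$$A=\begin{bmatrix}9&0&5\\16&1&9\\15&3&9\end{bmatrix}.$$
Strategies 1 (cooperate) and 2 (defect) form a Prisoner's Dilemma. Here $\rho=0$, $d_{12}=6$ and $d_{13}=d_{23}=2$. Welfare is strictly concave:
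$$W=9+2u_1-6u_2-2u_1^2+2u_1u_2-2u_2^2 .$$

Let a mass $p_{\rm a}\le2/3$ be fully altruistic and the rest selfish. Selfish agents never cooperate, since strategy 3 strictly dominates strategy 1. Altruists never defect, since the marginal welfare of strategy 2 relative to strategy 3 is $-6+2u_1-4u_2<0$.

Because $f_2-f_3=u_1-2u_2$ and $1-p_{\rm a}\ge u_1/2$, every equilibrium has $u_2=u_1/2$. The marginal welfare of strategy 1 relative to strategy 3 is then $2-3u_1$, which forces $u_1=p_{\rm a}$. The equilibrium is therefore unique, and
$$\mathrm{PI}=1-\frac{p_{\rm a}}9-\frac{p_{\rm a}^2}6<1\qquad\text{for }0<p_{\rm a}\le\tfrac23 .$$
Each unit of cooperation attracts half a unit of defection, which more than cancels its benefit. In the two-strategy Prisoner's Dilemma of [1], by contrast, perversity needs convex welfare and an altruistic mass above a threshold.

Our second example is nonlinear. Let $\mathcal C$ be a family of nonempty subsets of $\mathcal S$ that contains all singletons, and in which any two members are nested or disjoint.

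**Proposition 4.2.** *Let $f_i(u)=-\sum_{C\in\mathcal C:\,i\in C}\ell_C(u(C))$. Suppose each $\ell_C$ is continuously differentiable and nondecreasing, each $x\ell_C(x)$ is convex, and $\ell_C$ is strictly increasing when $C$ is a singleton. Then $f$ is perversity-free.*

Routing games on extension-parallel networks have this nested form [13]. On these networks, with smooth, convex, strictly increasing latencies, no mixture of altruism levels raises total latency. Both propositions are proved in the Appendix.

## V. PROOF OF THEOREMS 3.1 AND 3.2

We state two lemmas and then divide the argument into five steps. Steps 1–3 give Theorem 3.1, and Steps 4–5 complete Theorem 3.2. The lemmas and steps are proved in the Appendix.

The first lemma derives gross substitutes from a direct comparison of payoffs. Its hypothesis resembles the exchange axiom of discrete convex analysis [14].

**Lemma 5.1.** *Suppose that whenever $u,v\in\Delta$ and $v_k<u_k<1$, some $j$ satisfies*
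$$v_j>0\qquad\text{and}\qquad f_j(u)-f_j(v)>f_k(u)-f_k(v).\tag{3}$$
*Then $f$ has gross substitutes.*

The second is a form of the maximum principle for Laplacians.

**Lemma 5.2.** *Let $J$ pass the Laplacian test, and let $z\in Z$ be nonzero. Then $z^\top Jz<0$. Moreover, if $z_k>0$, then some $j$ has $z_j<0$ and $(Jz)_j>(Jz)_k$.*

*Proof of Theorem 3.1:* It is immediate that (a) implies (b).

**Step 1.** *Condition (c) implies (a).*

We show that altruism moves mass toward strategies of higher marginal welfare, in the sense of stochastic dominance. This extends the route-by-route comparison of selfish flows used for two types in [6, Lemma 3] and [9, Lemma 2].

**Step 2.** *Condition (b) implies that $W$ is concave.*

A shift can make any state a selfish equilibrium while making altruists indifferent at any other state.

**Step 3.** *Condition (b) implies the hypothesis of Lemma 5.1.*

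If that hypothesis fails, altruists can drive selfish agents onto strategy $k$, and a shift can make $k$ very costly to society.

By Steps 2 and 3 and Lemma 5.1, (b) implies (c). ∎

*Proof of Theorem 3.2:* Again (a) implies (b). Assume (c). Lemma 5.2 shows that $W$ is concave and, applied to $z=u-v$, gives (3). So (a) follows from Lemma 5.1 and Theorem 3.1. Two steps supply the remaining implications.

**Step 4.** *If $A$ fails the Laplacian test, then some shift is perverse for $\pi$.*

The Jacobian of a matrix game is constant, so the failure can be exploited at a state that suits the masses of $\pi$.

**Step 5.** *Conditions (c) and (d) are equivalent.*

This rests on the classical relation between Laplacians and hitting times [15]. ∎

## VI. CONCLUSIONS

Concave welfare and gross substitutes together are necessary and sufficient for a smooth population game and all its shifts to avoid altruistic perversity. For $2\times2$ matrix games, strict concavity implies gross substitutes, which explains why a single condition sufficed in [1]. With three strategies the implication fails, and the resulting worst-case loss is $\Gamma(\pi)$. These results concern equilibria. Which perverse equilibria are selected by evolutionary dynamics remains to be studied.

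## APPENDIX

### Proofs of the lemmas

*Proof of Lemma 5.1:* We first extend the hypothesis to $u=e_k$. Let $v_k<1$, let $I=\{j\ne k:v_j>0\}$, and put $w^t=(1-t)v+te_k$. Fix $0<t<t'<1$ and set $\phi=f(w^t)-f(w^{t'})$.

Each $j\in I$ has $w_j^{t'}<w_j^t<1$, so the hypothesis gives $i\in I\cup\{k\}$ with $\phi_i>\phi_j$. Hence $k$ is the only maximizer of $\phi$ on $I\cup\{k\}$. For each $j\in I$, the function $f_j(w^t)-f_k(w^t)$ is therefore strictly increasing on $(0,1)$, and by continuity on $[0,1]$. Since $I$ is nonempty, (3) holds for $u=e_k$.

Now take $b\le b'$ with $b_k=b'_k$, and let $v\in E(b)$ and $v'\in E(b')$. Suppose $v'_k>v_k$, and choose $j$ from (3) with $u=v'$. Strategy $k$ is used in $v'$ and strategy $j$ is used in $v$, so
$$f_k(v')+b'_k\ge f_j(v')+b'_j,\qquad f_j(v)+b_j\ge f_k(v)+b_k .$$
Adding these gives $f_k(v')-f_k(v)\ge f_j(v')-f_j(v)$, contrary to (3). ∎

*Proof of Lemma 5.2:* Put $L=L(J)$ and $\phi=Jz$, so that $z=-L\phi$. The rows and columns of $L$ sum to zero, and hence
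$$z^\top Jz=-\phi^\top L\phi=\tfrac12\sum_{i\ne j}L_{ij}(\phi_i-\phi_j)^2\le0 .$$
Equality would force $\phi_i=\phi_j$ whenever $L_{ij}\neq0$, and then $z=-L\phi=0$.

For the second claim, let $U=\{k\}\cup\{j:\phi_j>\phi_k\}$. Then
$$z(U)=-\sum_j(\phi_j-\phi_k)\sum_{i\in U}L_{ij}.$$
For $j\notin U$, both factors are nonpositive. For $j\in U$, both are nonnegative, because $\sum_{i\in U}L_{ij}=-\sum_{i\notin U}L_{ij}$. Thus $z(U)\le0$. Since $z_k>0$, some $j\in U\setminus\{k\}$ has $z_j<0$. ∎

### Proofs of Steps 1–5

*Proof of Step 1:* Shifts preserve (c), so it suffices to treat $f$ itself. Let $u$ be an equilibrium utilization for any population, let $v\in E(0)$, and put $g=\nabla W(u)$. For $t\in\mathbb R$, let $U_t=\{i:g_i>t\}$. We claim that
$$u(U_t)\ge v(U_t).\tag{4}$$

Write $U=U_t$. We may assume $u(U)<1$. Let
$$s=\min\{f_i(u):i\notin U,\ u_i>0\},$$
attained at $i^*$. Every $j\in U$ has $f_j(u)\le s$. Otherwise $j$ would beat $i^*$ in both private payoff and marginal welfare, and no type would use $i^*$.

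Define nonnegative vectors
$$b_i^+=\begin{cases}s-f_i(u),&i\in U,\\0,&i\notin U,\end{cases}\qquad b_i^-=\begin{cases}0,&i\in U,\\ \max\{0,f_i(u)-s\},&i\notin U.\end{cases}$$
Every entry of $f(u)+b^+-b^-$ is at most $s$, with equality on each strategy used in $u$. Hence $u\in E(b^+-b^-)$.

Choose $w\in E(b^+)$. Gross substitutes, applied to $0\le b^+$, gives $w_i\le v_i$ for $i\notin U$, so $w(U)\ge v(U)$. Applied to $b^+-b^-\le b^+$, it gives $w_j\le u_j$ for $j\in U$, so $u(U)\ge w(U)$. This proves (4).

By concavity and (4),
$$W(u)-W(v)\ge g^\top(u-v)=\int_{\min_ig_i}^{\max_ig_i}\big(u(U_t)-v(U_t)\big)\,dt\ge0 .\qquad∎$$

Steps 2–4 share one observation. Given $u\in\Delta$ and $b,g\in\mathbb R^n$, choose $c=g-b-\nabla W(u)$. The shift $f^{b,c}$ has selfish equilibria $E(b)$, and its marginal welfare at $u$ is $g$. Moreover,
$$W^{b,c}(u)-W^{b,c}(v)=g^\top(u-v)+\Phi(u,v),\tag{5}$$
where $\Phi(u,v)=W(u)+\nabla W(u)^\top(v-u)-W(v)$ depends on neither $b$ nor $g$.

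*Proof of Step 2:* Let $u,v\in\Delta$, with every $u_i>0$. Take $b=-f(v)$ and $g=0$. Then $v\in E(b)$, and altruists are indifferent among all strategies at $u$.

Choose $k$ maximizing $f_k(u)+b_k$. Make the agents on $k$ selfish and all others altruistic. Since $0<u_k<1$, this is an equilibrium of a binary population. By (b) and (5), $\Phi(u,v)\ge0$. Continuity extends this to all $u\in\Delta$, and it is the first-order characterization of concavity. ∎

*Proof of Step 3:* Suppose that $v_k<u_k<1$ and no $j$ satisfies (3). Put
$$b_j=\min\{f_k(u)-f_j(u),\ f_k(v)-f_j(v)\}.$$
Then $b_k=0$, and $k$ is a best response for $f+b$ at both $u$ and $v$. If $v_j>0$, the failure of (3) says that the second term attains the minimum. Hence $v\in E(b)$.

Take $g=-Ne_k$ with $N>0$. At $u$, make the agents on $k$ selfish and all others altruistic. This is an equilibrium of a binary population. The difference (5) equals $-N(u_k-v_k)+\Phi(u,v)$, which is negative for large $N$. This contradicts (b). ∎

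*Proof of Step 4:* There exist $j\neq k$, $z\in Z$ and $\eta\in\{0,1\}$ with
$$z_k>0,\qquad Az+\eta e_j\in\mathbb R\mathbf 1 .$$
If $A$ is not regular, take $\eta=0$, a nonzero $z\in Z$ with $Az\in\mathbb R\mathbf 1$, an index $k$ with $z_k>0$, and any $j\neq k$. Otherwise some off-diagonal entry $L_{kj}$ of $L(A)$ is positive, and by (2) we may take $\eta=1$ and $z=L(A)e_j$.

Put all non-selfish agents on $j$, and spread the selfish agents evenly over the other strategies. The resulting $u$ has positive entries, so $v=u-\varepsilon z\in\Delta$ for small $\varepsilon>0$. Take
$$b=-Av,\qquad g=(\varepsilon/\alpha_2)e_j-e_k .$$
Then $v\in E(b)$. Up to a multiple of $\mathbf 1$, the private payoff vector at $u$ is $-\varepsilon\eta e_j$, so the selfish agents are best responding. A type with $\alpha\ge\alpha_2$ values $j$ at $-(1-\alpha)\varepsilon\eta+\alpha\varepsilon/\alpha_2\ge0$, and values every other strategy at most $0$. Thus $u$ is an equilibrium utilization for $\pi$.

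The difference (5) equals
$$-\varepsilon z_k+\varepsilon^2\big(z_j/\alpha_2-z^\top Az\big),$$
which is negative for small $\varepsilon$. ∎

*Proof of Step 5:* A matrix $-M$ generates a chain with uniform stationary distribution exactly when $M$ has nonpositive off-diagonal entries and zero row and column sums. If the chain is irreducible, conditioning on the first jump gives $(MH)_{ij}=1$ for $i\ne j$. The columns of $MH$ sum to zero, so
$$MH=\mathbf 1\mathbf 1^\top-nI.\tag{6}$$

Assume (d). By (6), $MAz=-nz$ for $z\in Z$, so $A$ is regular. For any $\beta$, apply this identity to $z=L(A)\beta$ and use (2). The result is $M\beta=nL(A)\beta$. Hence $L(A)=M/n$, and $A$ passes the test.

Assume (c), and put $L=L(A)$. By (2), the range of $L$ is $Z$, so its kernel is $\mathbb R\mathbf 1$. Consider the chain generated by $-nL$. If no transitions leave a nonempty set $C$, the zero row and column sums imply that none enter it. The indicator vector of $C$ is then in the kernel of $L$, so $C=\mathcal S$. The chain is therefore irreducible.

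By (2) and (6), its hitting times satisfy $L(A-H)z=0$ for $z\in Z$. Thus $(A-H)(e_j-e_n)=c_j\mathbf 1$ for some $c_j$. This is (d), with $b_i=A_{in}-H_{in}$. ∎

### Proofs of the remaining results

*Proof of Proposition 3.3:* Assume gross substitutes. Let $u\in\Delta$ have positive entries, put $b=-f(u)$, and fix $j$. The Jacobian of the map $(w,\mu)\mapsto(\mu\mathbf 1-f(w),\mathbf 1^\top w)$ at $(u,0)$ is the matrix (1) with $J=Df(u)$. The inverse function theorem gives a curve $w(t)\in E(b+te_j)$ for small $t$, with $w(0)=u$ and $\dot w(0)=L(J)e_j$. For $k\neq j$ and $t>0$ we have $w_k(t)\le u_k$, so $L(J)_{kj}\le0$. Continuity extends this to all $u\in\Delta$.

Conversely, suppose the test is passed everywhere. By Lemma 5.2, compactness, and integration along segments, some $\gamma>0$ satisfies
$$(v'-v)^\top(f(v')-f(v))\le-\gamma\|v'-v\|^2\qquad(v,v'\in\Delta).$$
For $v\in E(b)$ and $v'\in E(b')$, the equilibrium conditions then give $\gamma\|v'-v\|^2\le(v'-v)^\top(b'-b)$. So $E$ is single-valued and Lipschitz.

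Let $\beta\ge0$ with $\beta_k=0$, and let $v(t)$ be the point of $E(b+t\beta)$. Consider a time $t$ at which $z=\dot v(t)$ exists, and put $J=Df(v(t))$. Note that $z_i=0$ whenever $v_i(t)=0$.

Suppose $z_k>0$. Lemma 5.2 gives $j$ with $z_j<0$ and $(Jz)_j>(Jz)_k$. Both $j$ and $k$ are used near time $t$, so their payoffs agree there. Differentiating gives $(Jz)_j+\beta_j=(Jz)_k$, a contradiction. Thus $\dot v_k\le0$ almost everywhere. Since $v$ is Lipschitz, $v_k(1)\le v_k(0)$. ∎

*Proof of Theorem 3.4:* **Lower bound.** We telescope incentive constraints, as in the theory of optimal auctions [16]. Take an equilibrium $(x^\tau)$ with utilization $u$, and let $v\in E(0)$. Normalize marginal welfare as
$$g_i=W(u)+\nabla W(u)^\top(e_i-u).$$
Then $g^\top u=W(u)$, and concavity gives $g^\top w\ge W(w)>0$ for all $w\in\Delta$. Put
$$y^\tau=x^\tau/p_\tau,\quad V=g^\top v,\quad F_\tau=(y^\tau-v)^\top f(u),\quad K_\tau=g^\top(v-y^\tau)\le V .$$
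We have $\sum_\tau p_\tau K_\tau=V-W(u)$ and $V\ge W(v)$. It therefore suffices to show
$$\sum_\tau p_\tau K_\tau\le\Gamma V.\tag{7}$$

If $\alpha_m=1$, then $K_m\le0$ and $\Gamma=1-p_m$, so (7) holds. Assume now that $\alpha_m<1$. Stability gives
$$\sum_\tau p_\tau F_\tau=(u-v)^\top f(u)\le(u-v)^\top f(v)\le0 .\tag{8}$$
Type $\tau$ weakly prefers $y^\tau$ to $v$ and to each $y^\sigma$, so
$$F_\tau\ge\theta_\tau K_\tau,\qquad F_\tau-F_\sigma\ge\theta_\tau(K_\tau-K_\sigma).\tag{9}$$
Adding the second inequality to its version with $\tau$ and $\sigma$ exchanged shows that $K_1\ge\dots\ge K_m$. If $K_1\le0$, then (7) is clear.

Otherwise let $r$ be the last index with $K_r>0$. Set $h_\sigma=K_\sigma-K_{\sigma+1}$ for $\sigma<r$, and $h_r=K_r$. These numbers are nonnegative. For $\tau\le r$, the definition and (9) give
$$K_\tau=\sum_{\sigma=\tau}^rh_\sigma,\qquad F_\tau\ge\sum_{\sigma=\tau}^r\theta_\sigma h_\sigma .$$
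For $\tau>r$, we have $F_\tau\ge\theta_\tau K_\tau\ge\theta_mK_\tau$. Combining these facts with (8),
$$\sum_\tau p_\tau K_\tau\le\sum_\tau p_\tau\Big(K_\tau-\frac{F_\tau}{\theta_m}\Big)\le\sum_{\sigma=1}^rQ_\sigma\Big(1-\frac{\theta_\sigma}{\theta_m}\Big)h_\sigma\le\Gamma K_1\le\Gamma V .$$

**Tightness.** If $m=1$, take $A=2\mathbf 1\mathbf 1^\top-I$. Then $\nabla W=2f$, every equilibrium is uniform, and $\mathrm{PI}=1$.

For $m\ge2$, let $s<m$ attain the maximum defining $\Gamma$. Write $Q=Q_s$ and $q=p_m$. For small $\varepsilon>0$, define
$$\lambda=1-2\varepsilon+2\varepsilon Q,\quad \kappa=\frac{\theta_s\lambda+\varepsilon Q}{q},\quad \nu=\kappa Q+\varepsilon q,\quad a=1+2\varepsilon q+\frac{\nu}{\theta_m}.$$
Consider the matrix game
$$f_3(w)=2\varepsilon w_1+aw_2+w_3,\qquad f_1=f_3-\varepsilon w_1+\kappa w_2,\qquad f_2=f_3-\kappa w_1-\varepsilon w_2 .$$
On $\Delta$, its welfare is $f_3(w)-\varepsilon(w_1^2+w_2^2)$. This is strictly concave and positive at the vertices, hence positive on $\Delta$. The state $e_3$ is a selfish equilibrium with welfare $1$.

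Put the types $\tau\le s$ on strategy 1, type $m$ on strategy 2, and the rest on strategy 3. Then $u=(Q,q,1-Q-q)$. Relative to strategy 3, the private payoffs are $(\theta_s\lambda,-\nu,0)$ and the marginal welfares are $(-\lambda,\nu/\theta_m,0)$. Up to a positive factor, a type with finite $\theta_\tau$ values the strategies at
$$\big((\theta_s-\theta_\tau)\lambda,\ \ (\theta_\tau/\theta_m-1)\nu,\ \ 0\big).$$
A fully altruistic type values them at $(-\lambda,0,0)$. So every type is best responding.

As $\varepsilon\to0$, we have $a\to1+\theta_sQ/(q\theta_m)$, and therefore
$$\mathrm{PI}\le W(u)\longrightarrow1-Q+Q\theta_s/\theta_m=1-\Gamma .$$

For a binary population, $\Gamma=1-p_{\rm a}$ and $\theta_s=0$, so $\kappa=O(\varepsilon)$. Adding a constant of order $\varepsilon$ then makes every entry positive without changing the limit. ∎

*Proof of Proposition 3.5:* We reduce from CLIQUE, in the spirit of the hardness proofs for two-player games in [17], [18]. Let $B$ be the adjacency matrix of a graph with clique number $\omega$, and let $k\ge2$. The Motzkin–Straus theorem [19] gives
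$$\xi^\top B\xi\le(1-1/\omega)(\mathbf 1^\top\xi)^2\qquad\text{for all }\xi\ge0 .$$

The strategies are $0$ and two copies $X,Y$ of the vertex set. Write $u=(u_0,\xi,\zeta)$, put $t=(1-1/k)/2$, and define
$$f_0=0,\qquad f_X=(B+2I)\zeta-2\xi-t\mathbf 1,\qquad f_Y=-B\xi-\zeta .$$
On $\Delta$ this is a matrix game, and adding $3$ to every payoff makes its entries positive. Before that addition,
$$W=-\|\xi-\zeta\|^2-\|\xi\|^2-t\,\mathbf 1^\top\xi .$$
This is strictly concave on $\Delta$. Its unique maximizer $e_0$ is a selfish equilibrium. So the game is perverse exactly when some equilibrium has $u\neq e_0$. The marginal welfares are
$$g_0=0,\qquad g_X=2\zeta-4\xi-t\mathbf 1,\qquad g_Y=2(\xi-\zeta).$$

Suppose an equilibrium has $u\ne e_0$. If $\zeta_i>\xi_i$, then strategy $i$ of $Y$ is used although both types strictly prefer $0$. Hence $\zeta\le\xi$, and so $\xi\ne0$. Every entry of $g_X$ is then negative, so only selfish agents use $X$, and $\mu=\mathbf 1^\top\xi\in(0,1/2]$. These agents weakly prefer their strategies to $0$, which gives
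$$0\le\xi^\top f_X\le\xi^\top B\xi-t\mu\le\mu\big(\tfrac12(1-1/\omega)-t\big).$$
Thus $\omega\ge k$.

Conversely, suppose $\omega\ge k$. Spread the selfish agents evenly over a maximum clique in $X$, and the altruists evenly over the same clique in $Y$. Then $\xi=\zeta$, so $g_Y=0$ and $g_X<0$, and the altruists are best responding.

No vertex has more than $\omega-1$ neighbors in the clique. Hence $f_X=B\xi-t\mathbf 1$ is maximized on the clique, where it equals $\frac12(1-1/\omega)-t\ge0$. Since $f_Y\le0$, the selfish agents are also best responding. The game is therefore perverse if and only if $\omega\ge k$. ∎

*Proof of Proposition 4.1:* Put $t_k=d_{ik}+d_{jk}-d_{ij}$, so that $t_i+t_j=2d_{ij}$. For $i,j\le2$, let $M_{ij}=-(e_i-e_3)^\top A(e_j-e_3)$. Expanding,
$$M=\frac12\begin{bmatrix}t_1+t_3&t_3-\rho\\t_3+\rho&t_2+t_3\end{bmatrix},\qquad \Lambda:=4\det M=t_1t_2+t_1t_3+t_2t_3+\rho^2 .$$
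The matrix $A$ is regular exactly when $\Lambda\ne0$. In that case, (2) shows that the upper-left $2\times2$ block of $L(A)$ is $M^{-1}$. By the zero row and column sums, the six off-diagonal entries of $L(A)$ are
$$-2(t_k\pm\rho)/\Lambda,\qquad k=1,2,3 .$$

If $A$ passes the test, Lemma 5.2 shows that every $d_{ij}>0$ and that $M+M^\top$ is positive definite. Hence $\Lambda>0$, and so $t_k\ge|\rho|$ for each $k$.

Conversely, the stated inequalities make all $t_k$ nonnegative and at least two of them positive. Then $\Lambda>0$ and $A$ passes the test. Theorem 3.2 completes the proof. ∎

*Proof of Proposition 4.2:* The welfare $W(u)=-\sum_Cu(C)\ell_C(u(C))$ is concave. By Lemma 5.1 and Theorem 3.1, it remains to verify (3). Add $\mathcal S$ to $\mathcal C$ with zero cost if necessary. Then $\mathcal C$ is a tree under inclusion, and each non-singleton member is partitioned by its children.

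Let $z=u-v$ with $z_k>0$. Let $C^*$ be the smallest member that contains $k$ and has $z(C^*)\le0$. The child of $C^*$ containing $k$ has positive $z$-sum, so another child has negative $z$-sum. Descend from that child through sets of negative $z$-sum to a singleton $\{j\}$.

Then $v_j>u_j\ge0$. Every member containing $k$ but not $j$ has gained mass from $v$ to $u$, and every member containing $j$ but not $k$ has lost mass. The costs are nondecreasing, and strictly increasing for $\{j\}$ and $\{k\}$, so (3) follows. ∎
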